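\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uxi}{\underline{\xi}}

\begin{document}

\title{Model-Free Prescribed-Time Control of Parameter-Varying Triangular Systems Under Sharp Conditions on the Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the uncertain drift of a triangular system must vanish at the origin for prescribed-time control to be possible, and we give one controller that attains this limit. The controller is a smooth memoryless time-varying feedback of the full, noise-free state. It depends only on the order $n$ and the settling time $T$, and it is defined on an invariant open set that contains every initial state. The drifts and the control coefficients are unknown, measurable in time, and subject to unknown triangular bounds. The coefficients are locally bounded away from zero, and their unknown signs may change finitely often. First, if the $i$th drift is at most of order $|x_j|^{(n-i)/(n-j+1)}$ in the states $x_j$, $j\le i$, then the state reaches zero by time $T$ with a bounded input. Second, if the drift is of smaller order, then the input of the same controller also tends to zero, and for locally Lipschitz drifts vanishing at the origin a global $\mathcal{KL}$ estimate holds. Third, for integrator chains whose perturbations have known monotone envelopes and unknown measurable coefficients, both conditions are necessary among all causal controllers. In particular, the adaptive theorem of Ye and Song remains true without knowledge of the regressors, of the control direction, or of a lower bound on the input gain, and without any parameter estimator.
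\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{prescribed-time} controller brings the state to the origin by a time that the user fixes independently of the initial condition. Song \emph{et al.}\ \cite{SWHK} achieved this for systems in normal form by a singular scaling of the state. Perturbed integrator chains were studied further in \cite{CUB}, and strict-feedback systems with unknown constant parameters in \cite{HNL}. A recent survey is \cite{Bingol}. Ye and Song \cite{YS} considered
\begin{equation}\label{YSsys}
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i^\top(\ux_i)\theta(t),\quad i<n,\\
\dot x_n&=b(t)u+\phi_n^\top(\ux_n)\theta(t),
\end{aligned}
\end{equation}
in which the unknown parameters may vary abruptly. Their Theorem~1 gives a controller with three adaptive laws under which all signals are bounded and both $x(t)$ and $u(t)$ tend to zero as $t\to T$. The smooth regressors $\phi_i$, which vanish at the origin, must be known. So must the sign of $b$ and a lower bound on $|b|$.

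Several works relax some of these requirements. In \cite{KK} the lower bound is unknown and a non-vanishing matched disturbance is allowed, but the control direction and bounding functions of the drifts are known, and the control law is discontinuous. Adaptive laws with Nussbaum gains \cite{Nussbaum} handle unknown directions in \cite{HLLN,Nonpar}. Closest to the present paper is the work of Zheng \emph{et al.}\ \cite{ZSNZ}, who obtain prescribed-time regulation with unknown nonlinearities and unknown constant signs in all channels. Their controller uses logic-based switching, and their result is stated for time-invariant $C^1$ drifts that vanish at the origin. Funnel and prescribed-performance controllers \cite{IRS,BR,ZY,BIR,YZC} are model-free, and some of them tolerate unknown or switching signs. The guarantee in those works is an error tube, whose width is positive at every finite time.

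These results are sufficient conditions. They leave open which drifts are compatible with a bounded input, which are compatible with a continuous input that vanishes at $T$, and whether the controller has to know the case it faces. The known limitations of prescribed-time control in \cite{ASHG,ACVC} concern measurement noise and the growth of the gains, and do not answer these questions.

We answer them here, using several earlier ideas. The scaling of state and time follows \cite{SWHK,CUB,YS}. The recursion of barrier functions is that of \cite{BR}, oscillating barriers for unknown signs appear in \cite{ZY,BIR}, sign changes are treated in \cite{YZC}, and funnels of infinite initial width go back to \cite{IRS}. The exponents are those of homogeneous sliding-mode control \cite{Levant}, where fractional-power bounds on mismatched terms have served as sufficient conditions \cite{DL,LZD}. Concatenating feedbacks on intervals that accumulate at $T$ is familiar from \cite{CN}. The paper makes three contributions.
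\begin{itemize}
\item One smooth memoryless feedback, depending only on $n$ and $T$, regulates with bounded input every plant that satisfies Assumptions \ref{A1} and \ref{A2} below. This class contains the plant class of \cite{ZSNZ} and the plants \eqref{YSsys} of \cite{YS} with bounded $b$. It also admits sign changes in every channel, non-Lipschitz mismatched drifts and non-vanishing matched disturbances.
\item The input of the same feedback tends to zero whenever the drift is of smaller than critical order, however slightly (Assumption \ref{A3}). This is obtained by nesting truncated copies of a barrier law and restarting them on a fixed schedule.
\item Both conditions are exact. For perturbed integrator chains with known monotone envelopes, no causal controller achieves a bounded input, or a continuous vanishing input, in any case not covered by our feedback.
\end{itemize}

Section \ref{S2} states the problem and two lemmas, which are proved in the appendices. Section \ref{S3} constructs the feedback. Section \ref{S4} contains the theorems and their proofs. Section \ref{S5} gives examples and Section \ref{S6} concludes.

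\textit{Notations:} $|\cdot|$ is the maximum norm, $\ux_i=(x_1,\dots,x_i)$, and smooth means $C^\infty$. A prime denotes $d/d\tau$. Solutions are understood in the sense of Carath\'eodory and need not be unique. For $1\le j\le i\le n$ we put
\begin{equation}\label{weights}
\begin{gathered}
r_i=n-i+1,\qquad a_{ij}=\frac{n-i}{n-j+1},\\
\langle\ux_i\rangle=\max_{j\le i}|x_j|^{1/r_j},
\end{gathered}
\end{equation}
and we use the convention $0^0=1$. A function \emph{changes sign at most $q$ times} if its domain is a union of at most $q+1$ intervals on each of which its sign is constant.

\section{Problem Formulation and Some Preliminaries}\label{S2}
\subsection{Problem Formulation}
With $x_{n+1}=u$, the plant is
\begin{equation}\label{sys}
\dot x_i=g_i(t,x,u)\,x_{i+1}+f_i(t,x,u),\quad i=1,\dots,n.
\end{equation}
The functions $f_i,g_i:[0,T)\times\R^n\times\R\to\R$ are unknown, measurable in $t$ and continuous in $(x,u)$. The state is measured exactly. In the assumptions, $\gamma:[0,\infty)\to[1,\infty)$ is an unknown nondecreasing function and $q\ge0$ is an unknown integer.

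\begin{assumption}\label{A1}
For each $i$, $1/\gamma(|\ux_i|)\le|g_i(t,x,u)|\le\gamma(|\ux_i|)$. The sign of $g_i$, which then depends on $t$ only, changes at most $q$ times.
\end{assumption}

\begin{assumption}\label{A2}
For each $i$, $|f_i(t,x,u)|\le\gamma(|\ux_i|)\langle\ux_i\rangle^{n-i}$.
\end{assumption}

The next assumption is needed only for the convergence of the input and the improved rate of the state.

\begin{assumption}\label{A3}
For every $\varepsilon>0$ there is $\delta>0$ such that $|f_i(t,x,u)|\le\varepsilon\langle\ux_i\rangle^{n-i}$ for all $i$ and $u$ whenever $|x|\le\delta$ and $t\ge T-\delta$.
\end{assumption}

\begin{remark}\label{R1}
Growth at infinity is unrestricted, and Assumption \ref{A2} does not require $f_n$ to vanish anywhere. The usual hypothesis
\begin{equation}\label{lip}
|f_i(t,x,u)|\le\gamma(|\ux_i|)\,|\ux_i|,\quad i=1,\dots,n,
\end{equation}
implies Assumption \ref{A2} (with a larger $\gamma$) and Assumption \ref{A3}, because $|\ux_i|\le(1+|\ux_i|)^n\langle\ux_i\rangle^{n-i+1}$.
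\end{remark}

We use the stability notion adopted in \cite{YS}.

\begin{definition}\label{D1}
The origin is \emph{prescribed-time globally stable} in time $T$ if all solutions obey $|x(t)|\le\varrho(|x(0)|,\mu(t))$ on $[0,T)$, for some $\varrho\in\mathcal{KL}$ and some $\mu\ge0$ with $\mu(t)\to\infty$ as $t\to T$.
\end{definition}

Necessity will be proved on the much smaller family
\begin{equation}\label{chain}
\dot x_i=x_{i+1}+\sum_{j=1}^{i}\theta_{ij}(t)\,\omega_{ij}(|x_j|),\quad i=1,\dots,n.
\end{equation}
The envelopes $\omega_{ij}:[0,\infty)\to[0,\infty)$ are continuous, nondecreasing and \emph{known}. Only the measurable functions $\theta_{ij}:[0,T)\to[-1,1]$ are unknown.

\begin{definition}\label{D2}
A \emph{causal controller} is a rule $u(t)=\mathcal U(t,x|_{[0,t]})$, not necessarily defined for all arguments. It \emph{regulates} a family of plants from $x^0$ if, for each plant of the family, a closed-loop solution with $x(0)=x^0$ exists, every such solution can be continued to $[0,T)$, and every such solution on $[0,T)$ tends to zero as $t\to T$.
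\end{definition}

Deterministic static, adaptive, switching and sampled-data controllers are all of this form.

\subsubsection*{\textbf{Control Objective}} Find one feedback, independent of the plant and of $x(0)$, that regulates \eqref{sys} with a bounded input under Assumptions \ref{A1} and \ref{A2}, and whose input also tends to zero under Assumption \ref{A3}.

\subsection{Useful Lemmas}
Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Let
\begin{equation}\label{N}
N(e)=\frac{(1-\chi(e))\,e}{1-e^2}\cos\frac1{1-e^2},\qquad |e|<1 .
\end{equation}
For $(\kappa,\xi)\in\R\times\R^n$ define successively
\begin{equation}\label{e}
e_0=0,\qquad e_i=\kappa\big(\xi_i-N(e_{i-1})\big),\quad i=1,\dots,n.
\end{equation}
Let $\Omega$ be the open set on which this recursion gives $|e_i|<1$ for all $i$. On $\Omega$ define the smooth functions
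\begin{equation}\label{vW}
v(\kappa,\xi)=N(e_n),\qquad W(\kappa,\xi)=\sum_{i=1}^n\frac1{1-e_i^2}.
\end{equation}
Then $W\ge1$ and $|v|\le W$. Induction on $i$ gives two further facts.
\begin{itemize}
\item[(P1)] Each set $\{W\le C\}\subset\Omega$ is closed in $\R^{n+1}$.
\item[(P2)] If $|\kappa||\uxi_p|\le\frac12$, then $e_i=\kappa\xi_i$ and $N(e_i)=0$ for $i\le p$. For $p=n$ this gives $(\kappa,\xi)\in\Omega$ and $v=0$.
\end{itemize}

\begin{lemma}\label{L1}
Let $\Gamma:[0,\infty)\to[1,\infty)$ be nondecreasing, $q\ge0$ and $R\ge0$, and put $\kappa(\tau)=\sqrt{1-\exp(-\tau)}$. There is a constant $C(\Gamma,q,R)$, depending also on $n$, with the following property. Let $\xi$ be locally absolutely continuous on $I=[0,\bar\tau)$ or $I=[0,\bar\tau]$, with $(\kappa(\tau),\xi(\tau))\in\Omega$. Suppose that, almost everywhere and for $i=1,\dots,n$,
\begin{subequations}\label{hyp}
\begin{gather}
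\xi_i'=G_i\xi_{i+1}+F_i,\qquad |\xi_{n+1}-v(\kappa,\xi)|\le3/\kappa,\\
|F_i|\le\Gamma(|\uxi_i|),\qquad 1/\Gamma(|\uxi_i|)\le|G_i|\le\Gamma(|\uxi_i|),
\end{gather}
\end{subequations}
and that each $G_i$ changes sign at most $q$ times. If $1\le p\le n$ and $|\uxi_p(0)|\le R$, then on $I$
\begin{equation}\label{concl}
|\uxi_p|\le C(\Gamma,q,R),\qquad\sum_{i=1}^p\frac1{1-e_i^2}\le C(\Gamma,q,R).
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix \ref{App1}. \hfill$\blacksquare$

\begin{remark}
The invariance argument behind Lemma \ref{L1} is of the type used in \cite{BR,ZY,BIR}. What we need in addition is that \eqref{concl} does not depend on $\xi_{p+1}(0),\dots,\xi_n(0)$. This holds because $1/\kappa$ is integrable at $\tau=0$, and it allows the law to be restarted infinitely often.
\end{remark}

The second lemma gives a strategy for the uncertainty.

\begin{lemma}\label{L2}
Let $1\le j\le i\le n$. There are $c\in(0,\frac12)$ and $A>0$, depending only on $n$ and $j$, with the following property. Let $w\ge0$ be continuous with $w(s)\ge A$ for $s\ge c$. Let $\xi=(\xi_j,\dots,\xi_n)$ satisfy $|\xi(0)|=1$ and
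\[
\xi_l'=\xi_{l+1}\ \ (l\ne i),\qquad \xi_i'=\xi_{i+1}+\theta\,w(|\xi_j|),
\]
where $|\xi_{n+1}|\le1$ almost everywhere. Suppose that $\theta=0$ until the first time $\tau_1$ at which $|\xi_j|\ge2c$, and that afterwards $\theta=1$ if $\xi_i(\tau_1)\ge0$ and $\theta=-1$ otherwise. Then $|\xi|\ge c$ for as long as $|\xi|$ has not reached $3$.
\end{lemma}
\textit{Proof:} See Appendix \ref{App2}. \hfill$\blacksquare$

\section{Prescribed-Time Control Design}\label{S3}
Measuring time in units of $T$ multiplies $f_i$ and $g_i$ by $T$, which preserves all assumptions. We therefore take $T=1$ in the design and in the proof of Theorem \ref{T1}. For general $T$ the control is $u=\Phi(t/T,x)$, with $\Phi$ as constructed below.

The barrier law $v$ keeps a scaled state bounded, but it need not make that state small. We therefore place smaller copies of $v$ inside its dead zone, and at scheduled instants we enlarge the scale so that the state falls into one of the copies. If the drift is small, the copy holds the state with a small input. If it is not, the state leaves the copy and the outer barrier holds it.

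\subsection{System Reparameterization}
For $m\ge1$ let
\begin{equation}\label{sched}
\begin{gathered}
t_m=1-2^{1-m},\qquad d_m=t_{m+1}+4^{-m},\\
\rho_m(t)=d_m-t,\qquad\kappa_m(t)=\sqrt{\frac{t-t_m}{d_m-t_m}},
\end{gathered}
\end{equation}
where $t_m\le t<d_m$. We call $[t_m,t_{m+1}]$ \emph{stage} $m$. Directly from \eqref{sched}, $\rho_m(t)\le1-t$ and
\begin{equation}\label{ratio}
\kappa_m(t_{m+1})\ge\frac12,\qquad\frac{\rho_m(t_{m+1})}{\rho_{m+1}(t_{m+1})}\le2^{1-m}.
\end{equation}
Introduce the scaled state and time
\begin{equation}\label{scale}
\xi^m_i=\frac{x_i}{\rho_m(t)^{r_i}},\qquad\tau=\ln\frac{\rho_m(t_m)}{\rho_m(t)}.
\end{equation}
Then $\kappa_m(t)$ equals the function $\kappa(\tau)$ of Lemma \ref{L1}. With $\xi^m_{n+1}=u$, system \eqref{sys} becomes
\begin{equation}\label{scaled}
(\xi_i^m)'=g_i\,\xi^m_{i+1}+F_i,\qquad F_i=r_i\xi_i^m+\frac{f_i}{\rho_m^{\,n-i}}.
\end{equation}
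We have $|\ux_i|\le|\uxi^m_i|$ and $\langle\ux_i\rangle\le\rho_m(1+|\uxi_i^m|)$. Hence Assumptions \ref{A1} and \ref{A2} give (\ref{hyp}b) with $G_i=g_i$ and
\begin{equation}\label{Gamma}
\Gamma(s)=ns+\gamma(s)(1+s)^n,
\end{equation}
which does not depend on $m$.

\subsection{Nested Barrier Design}
For $k\ge2$ let $v_k=\chi(W/k)\,v$ on $\Omega$ and $v_k=0$ elsewhere. By (P1), $v_k$ is smooth on $\R^{n+1}$. Moreover $|v_k|\le k$, and $v_k=v$ where $W\le k/2$. On $\Omega$ define
\begin{equation}\label{V}
V_m(\kappa,\xi)=v(\kappa,\xi)+\sum_{k=2}^m\frac1{k!}\,v_k(\kappa,k!\,\xi).
\end{equation}
We call the term $v$ \emph{layer} $1$, and the term of index $k$ \emph{layer} $k$. For $k\ge1$ and $0\le\kappa\le1$ the following hold.
\begin{itemize}
\item[(P3)] The layers of index greater than $k$ have total magnitude at most $\sum_{l>k}l/l!\le2/k!$. In particular, $|V_m-v|\le2$ and $|V_m|\le3W$.
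\item[(P4)] If $k!\,\kappa|\xi|\le\frac12$, then the layers of index at most $k$ vanish by (P2). Hence $|V_m|\le2/k!$ for every $m$, and $V_m=0$ for $m\le k$.
\end{itemize}

\subsection{Smooth Transfer Between Stages}
Let $D_m$ be the set of all $(t,x)$ with $t_m\le t<d_m$ and $(\kappa_m,\xi^m)\in\Omega$. On $D_m$ put
\[
U_m=V_m(\kappa_m,\xi^m),\qquad W_m=W(\kappa_m,\xi^m).
\]
At the beginning of each stage the previous law is faded out. Let $\delta_m=4^{-(n+2)m}$ and $H_1=0$. For $m\ge2$ and $t$ in stage $m$ let
\begin{equation}\label{H}
H_m=\chi\big(\kappa_mW_{m-1}/\delta_m\big)\,U_{m-1}\quad\text{on }D_{m-1},
\end{equation}
and $H_m=0$ outside $D_{m-1}$. Where $H_m\ne0$ we have $\kappa_mW_{m-1}<\delta_m$. Therefore
\begin{equation}\label{Hb}
|H_m|\le3\delta_m/\kappa_m,\qquad H_m=0\ \text{ if }\ \kappa_m\ge\delta_m.
\end{equation}
We call $\{t:\kappa_m(t)\le\delta_m\}$ the \emph{transfer window}. In it,
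\begin{equation}\label{window}
t-t_m\le\kappa_m^2\le\delta_m^2<4^{-m},\qquad\rho_{m-1}(t)\ge4^{-m}.
\end{equation}

The feedback is given by $\Phi(0,x)=0$ and
\begin{equation}\label{Phi}
\Phi(t,x)=U_m(t,x)+H_m(t,x),\quad t_m<t\le t_{m+1}.
\end{equation}
Its domain is
\[
D=(\{0\}\times\R^n)\cup\bigcup_{m\ge1}\{(t,x)\in D_m:t_m<t\le t_{m+1}\}.
\]

\section{Main Results \& Stability Analysis}\label{S4}
\subsection{Main Theorems}

\begin{theorem}[\textbf{Model-Free Prescribed-Time Control}]\label{T1}
The set $D$ is open in $[0,1)\times\R^n$. The function $\Phi$ is smooth on $D$ and vanishes on a neighborhood of $[0,1)\times\{0\}$. Let \eqref{sys} satisfy Assumptions \ref{A1} and \ref{A2}, and let $u=\Phi(t/T,x)$. Then solutions exist for every $x(0)\in\R^n$, every maximal solution is defined on $[0,T)$, and the following hold.
\begin{itemize}
\item[1)] The input is continuous on $[0,T)$, and
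\[
|x_i(t)|\le C\,(T-t)^{n-i+1},\qquad|u(t)|\le C,
\]
where $C$ depends only on $n,T,\gamma,q$ and an upper bound for $|x(0)|$.
\item[2)] If Assumption \ref{A3} also holds, then $u(t)\to0$ and $x_i(t)/(T-t)^{n-i+1}\to0$ as $t\to T$.
\item[3)] If \eqref{lip} also holds, then the origin is prescribed-time globally stable in time $T$, with $\mu(t)=t/(T-t)$ and with $\varrho$ depending only on $n,T,\gamma,q$.
\end{itemize}
\end{theorem}

\begin{remark}
Lemma \ref{L1} with a single stage and a single layer would already give a law with the bounds in 1). The layers and the restarts are what allow one law to satisfy both 1) and 2), with no information on the rate in Assumption \ref{A3}.
\end{remark}

\begin{theorem}[\textbf{Exact Conditions for Solvability}]\label{T2}
Fix $T>0$, envelopes $\omega_{ij}$ as in \eqref{chain}, and $x^0\in\R^n$ with $x_n^0\ne0$.
\begin{itemize}
\item[1)] Some causal controller regulates the family \eqref{chain} from $x^0$ with an essentially bounded input along each solution if and only if, for all $j\le i$,
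\begin{equation}\label{bigO}
\omega_{ij}(s)=O(s^{a_{ij}})\quad\text{as }s\to0^+.
\end{equation}
\item[2)] Some causal controller regulates the family \eqref{chain} from $x^0$ with an input that, along each solution, is continuous on $[0,T)$ and tends to zero at $T$ if and only if, for all $j\le i$,
\begin{equation}\label{smallo}
\omega_{ij}(s)=o(s^{a_{ij}})\quad\text{as }s\to0^+.
\end{equation}
\end{itemize}
Whenever either problem is solvable, $u=\Phi(t/T,x)$ solves it from every initial state.
\end{theorem}

\begin{remark}
In part 1) the bound on $u$ may depend on $\theta$. Thus, when \eqref{bigO} fails, each regulating controller has an unbounded input along one single solution. The function $\theta$ that we construct takes values in $\{-1,0,1\}$, and its jumps accumulate at no more than one instant. For $i=n$, the necessity in part 2) is a form of the known fact that persistent matched uncertainty calls for discontinuous control \cite{Levant}.
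\end{remark}

\begin{remark}[\textbf{The domain $D$}]
Solutions never leave $D$, but $D$ is not the whole space. This cannot be avoided for the present plant class. Let $n=1$ and let $\Psi$ be any continuous feedback on $[0,T)\times\R$. Choose a smooth $f$ with $f(0)=0$ and $f(x)\ge x^2+\max_{t\le T/2}|\Psi(t,x)|$ for $x\ge1$. Then solutions of $\dot x=f(x)+\Psi(t,x)$ with $x(0)>\max\{1,2/T\}$ escape before $T/2$.
\end{remark}

\begin{remark}[\textbf{The lower bound on the gain}]
The lower bound in Assumption \ref{A1} need not be known, but it cannot be dropped. Suppose that a causal controller regulates $\dot x=b(t)u$ from $x(0)=1$ for all measurable $b$ with values in $(0,1]$. Suppose also that a solution has been built on $[0,\sigma_k]$ with $x(\sigma_k)\ge\frac12+2^{-k}$, where $\sigma_1=0$. Continue it with $b=\min\{1,2^{-k-2}/(kT)\}$. While $|u|\le k$, the state decreases by at most $2^{-k-2}$, so this bound on $u$ must fail before $T$. Cut the solution at a time $\sigma_{k+1}$ just after the failure, when still $x\ge\frac12+2^{-k-1}$. The union of these pieces is a solution with an essentially unbounded input.
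\end{remark}

\subsection{Two Corollaries}
The first corollary is the direct strengthening of \cite[Theorem 1]{YS}.

\begin{corollary}[\textbf{Parameter-Varying Systems}]\label{C1}
In \eqref{YSsys}, let the $\phi_i$ be unknown and locally Lipschitz with $\phi_i(0)=0$, and let $\theta$ be measurable and bounded. Let $b$ be measurable, and on $[0,T)$ let it be bounded, be bounded away from zero, and change sign finitely often. Apply $u=\Phi(t/T,x)$ for $t<T$ and $u=0$ for $t\ge T$. Then the origin is prescribed-time globally stable, $x(t)=0$ for $t\ge T$, and $u$ is bounded and continuous on $[0,\infty)$.
\end{corollary}

No bound or sign in Corollary \ref{C1} has to be known. An upper bound on $|b|$ is not listed among the assumptions of \cite{YS}, but it is used there: the proof treats a closed-loop gain proportional to $b$ as bounded. The statements of \cite{YS} on parameter estimates have no counterpart here, since $\Phi$ has no internal state.

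\begin{corollary}[\textbf{H\"older Thresholds}]\label{C2}
Let $\omega_{ij}(s)=s^{p_{ij}}$ in \eqref{chain}, with $p_{ij}\ge0$. Regulation from every initial state with a bounded input is possible exactly when $p_{ij}\ge a_{ij}$ for all $j\le i$. It is possible with a continuous input that vanishes at $T$ exactly when all these inequalities are strict.
\end{corollary}

\subsection{Stability Analysis}
\subsubsection*{\textbf{Proof of Theorem \ref{T1}}} Recall that $T=1$.

\textit{Step 1: Regularity of $\Phi$.} For $t_m<t<t_{m+1}$ the function $\kappa_m$ is smooth and positive, so this part of $D$ is open and $U_m$ is smooth on it. Near any of its points, the support of $H_m$ lies in a set $\{t\le t_m+\delta_m^2,\ W_{m-1}\le C\}$. By (P1) and \eqref{window}, that set is closed and contained in $D_{m-1}$. Hence $H_m$ is smooth as well.

Now let $(t_m,x)\in D$ with $m\ge2$, and take a small neighborhood of this point inside $D_{m-1}$. At its points with $t\le t_m$ we have $H_{m-1}=0$ by \eqref{ratio} and \eqref{Hb}. At its points with $t>t_m$ the factor $\kappa_m$ is small. These points therefore lie in $D_m$ by (P2), with $U_m=0$ by (P4) and $H_m=U_{m-1}$ by \eqref{H}. So the neighborhood lies in $D$, and $\Phi=U_{m-1}$ on it. In the same way, $\Phi$ is defined and zero near each point $(0,x)$. Finally, (P2) and (P4) show that $\Phi$ is defined and zero near each point $(t,0)$.

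\textit{Step 2: Existence on $[0,1)$.} The closed loop satisfies the Carath\'eodory conditions on $D$, so maximal solutions exist. On stage $m$, (P3) and \eqref{Hb} give
\begin{equation}\label{uv}
|u-v(\kappa_m,\xi^m)|\le2+3\delta_m/\kappa_m\le3/\kappa_m.
\end{equation}
Thus Lemma \ref{L1} applies to \eqref{scaled} on every stage, with the same $\Gamma$ and $q$. Suppose that a maximal solution ends at $t^*\in(t_m,t_{m+1}]$. By the lemma with $p=n$, both $\xi^m$ and $W_m$ are bounded on $[t_m,t^*)$. By (P1), $(t,x(t))$ then stays in a compact subset of $D$ as $t\to t^*$, which contradicts maximality. Hence every maximal solution is defined on $[0,1)$, and $u$ is continuous there. We write $\xi^m(t)$ for the scaled state along the solution.

\textit{Step 3: Bounds independent of the stage.} Let $C_0=C(\Gamma,q,1)$. Let $p(m)$ be the largest $p\in\{0,\dots,n\}$ such that $|\xi_i^m(t_m)|\le1$ for all $i\le p$. By Lemma \ref{L1}, $|N(e_i)|\le C_0$ on stage $m$ for $0\le i\le p(m)$. Since $\xi_i^m=N(e_{i-1})+e_i/\kappa_m$, the first inequality of \eqref{ratio} gives
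\[
|\xi_i^m(t_{m+1})|\le C_0+2,\qquad i\le\min\{p(m)+1,n\}.
\]
The second inequality of \eqref{ratio} gives, for all $i$,
\begin{equation}\label{reset}
|\xi_i^{m+1}(t_{m+1})|\le2^{1-m}|\xi_i^m(t_{m+1})|.
\end{equation}
Choose $m_1$ with $2^{1-m_1}(C_0+2)\le1$. Then $p(m+1)\ge\min\{p(m)+1,n\}$ for $m\ge m_1$. Consequently, for $m\ge m_1+n$ we have $p(m)=n$, and both $|\xi^m|$ and $W_m$ are at most $C_0$ on stage $m$.

For the finitely many earlier stages, let $|x(0)|\le R$, $R_1=(4/3)^nR$ and $R_{m+1}=C(\Gamma,q,R_m)$. By induction, Lemma \ref{L1} and \eqref{reset} give $|\xi^m(t_m)|\le R_m$, and $|\xi^m|,W_m\le R_{m+1}$ on stage $m$. Hence there is $C_1=C_1(n,\gamma,q,R)$ with
\begin{equation}\label{unif}
|\xi^m|\le C_1,\quad W_m\le C_1\quad\text{on stage }m,\ \text{for all }m.
\end{equation}
As $\rho_m\le1-t$, this proves the bound on $x_i$ in 1).

\textit{Step 4: Boundedness of the input.} All constants in this step depend only on $n,\gamma,q,R$. By (P3), $|U_m|\le3C_1$. It remains to bound $H_m$, $m\ge2$, in the transfer window.

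By \eqref{uv} and \eqref{unif}, $|x|\le C_1$ and $|u|\le C_1+3/\kappa_m$ on stage $m$. Thus $|\dot x|\le C_2/\kappa_m$, and integration gives
\[
|x(t)-x(t_m)|\le2C_2\,\kappa_m(t).
\]
Let $y(t)=(\kappa_{m-1}(t),\xi^{m-1}(t))$ be the argument of the previous law. In the window, and for $|x|\le C_1$, \eqref{ratio} and \eqref{window} show that the partial derivatives of $(t,x)\mapsto(\kappa_{m-1},\xi^{m-1})$ are bounded by a constant times $4^{(n+1)m}$. Also $t-t_m\le\kappa_m$. Hence
\begin{equation}\label{drift}
|y(t)-y(t_m)|\le C_34^{(n+1)m}\kappa_m=C_34^{-m}\frac{\kappa_m}{\delta_m}.
\end{equation}
By \eqref{unif}, $y(t_m)$ lies in the set
\[
K=\{(\kappa,\xi)\in\Omega:0\le\kappa\le1,\ |\xi|\le C_1,\ W\le C_1\},
\]
which is compact by (P1). Choose $\eta>0$ such that the closed $C_3\eta$-neighborhood $K'$ of $K$ lies in $\Omega$. Where $\kappa_m/\delta_m\le\eta$, we have $y(t)\in K'$ and $|H_m|\le3\max_{K'}W$. Where $\kappa_m/\delta_m>\eta$, \eqref{Hb} gives $|H_m|\le3/\eta$. This proves 1).

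\textit{Step 5: Convergence of the input.} Let Assumption \ref{A3} hold. Since $x(t)\to0$ and $\langle\ux_i\rangle\le(1+C_1)\rho_m$, along the solution
\[
\varepsilon_m:=\max_i\ \sup_{\text{stage }m}\frac{|f_i|}{\rho_m^{\,n-i}}\longrightarrow0 .
\]
Also $\xi^m(t_m)\to0$ by \eqref{reset} and \eqref{unif}. Put $\Gamma_*(s)=ns+\gamma(C_1)$ and $C_*=C(\Gamma_*,q,1)$. Fix an integer $k>2\max\{C_*,n\}$, and let $m\ge k$ be so large that
\begin{equation}\label{large}
k!\,\varepsilon_m\le1,\qquad k!\,|\xi^m(t_m)|\le1,\qquad3\,k!\,\delta_m\le1.
\end{equation}
On stage $m$ let $\zeta=k!\,\xi^m$ and $\zeta_{n+1}=k!\,u$. By \eqref{scaled},
\[
\zeta_i'=g_i\zeta_{i+1}+r_i\zeta_i+k!\,f_i/\rho_m^{\,n-i}.
\]
This system satisfies (\ref{hyp}b) with $\Gamma_*$, which does not depend on $k$. Let $J$ be the largest initial subinterval of the stage on which
\begin{equation}\label{J}
(\kappa_m,\zeta)\in\Omega,\qquad|\zeta|<k/2,\qquad W(\kappa_m,\zeta)<k/2.
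\end{equation}
These conditions are open. They hold at $t_m$, where $\kappa_m=0$, $|\zeta|\le1$ and $W=n$.

On $J$ we have $(k-1)!\,|\xi^m|<\frac12$, so layers $1,\dots,k-1$ vanish by (P4). Layer $k$ equals $v(\kappa_m,\zeta)/k!$. By (P3), \eqref{Hb} and \eqref{large},
\[
|\zeta_{n+1}-v(\kappa_m,\zeta)|\le2+1/\kappa_m\le3/\kappa_m.
\]
Lemma \ref{L1} therefore applies to $\zeta$ on $J$, and gives $|\zeta|\le C_*$ and $W(\kappa_m,\zeta)\le C_*$. By (P1) and $C_*<k/2$, the pair $(\kappa_m,\zeta)$ stays in a compact subset of the open set \eqref{J}. So $J$ is the whole stage.

We have shown that $|\xi^m|\le C_*/k!$ on stage $m$ for all large $m$. Since $k$ can be arbitrarily large,
\begin{equation}\label{tozero}
\sup_{\text{stage }m}|\xi^m|\longrightarrow0 .
\end{equation}
Hence $x_i(t)/(1-t)^{r_i}\to0$, and $U_m\to0$ uniformly on stage $m$ by (P4). In the transfer window, \eqref{drift} gives $|\xi^{m-1}(t)|\le|\xi^{m-1}(t_m)|+C_34^{-m}$, which tends to zero by \eqref{tozero}. By (P4) again, $|H_m|\le|U_{m-1}|\to0$ uniformly in the window. This proves 2).

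\textit{Step 6: The $\mathcal{KL}$ estimate.} Let $\alpha(R)$ be the supremum of $|x(t)|/\sqrt{1-t}$ over all $t\in[0,1)$, all plants satisfying Assumptions \ref{A1}, \ref{A2} and \eqref{lip} with the given $\gamma$ and $q$, and all solutions with $|x(0)|\le R$. The function $\alpha$ is nondecreasing, and it is finite by 1).

Let $\varepsilon>0$. By 1) there is $\bar t<1$ such that the quotient is at most $\varepsilon$ for $t\ge\bar t$ and $R\le1$. By Step 1 there is $\delta\in(0,1]$ such that $\Phi=0$ for $t\le\bar t$ and $|x|\le\delta$. On that set $|\dot x|\le2\gamma(1)|x|$. For small $R$, Gr\"onwall's inequality gives $|x(t)|\le R\exp(2\gamma(1))$ on $[0,\bar t\,]$, and so $\alpha(R)\le\varepsilon$. Thus $\alpha(R)\to0$ as $R\to0$, and $\alpha$ has a continuous majorant $\bar\alpha$ of class $\mathcal K$. Since $1+\mu(t)=1/(1-t)$, Definition \ref{D1} holds with $\varrho(R,\mu)=\bar\alpha(R)/\sqrt{1+\mu}$. \hfill$\blacksquare$

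\subsubsection*{\textbf{Proof of Theorem \ref{T2}}}
For $j\le i$ we have $|x_j|^{a_{ij}}\le\langle\ux_i\rangle^{n-i}$. Hence \eqref{bigO} implies Assumption \ref{A2}, and \eqref{smallo} implies Assumptions \ref{A2} and \ref{A3}. Sufficiency and the last assertion follow from Theorem \ref{T1}.

For necessity, suppose that the relevant condition fails for a pair $(i,j)$, and that a controller with the stated properties exists. Write $\omega=\omega_{ij}$, $a=a_{ij}\in[0,1)$ and $\theta=\theta_{ij}$, and set all other coefficients to zero. By causality, a solution on $[0,\sigma]$ remains a solution if $\theta$ is changed after $\sigma$. By Definition \ref{D2}, it can then be continued to $[0,T)$ under the new $\theta$, and the continuation tends to zero.

\textit{Step 1: Scales at which the uncertainty dominates.} Let $z=(x_j,\dots,x_n)$. For $M,\rho>0$ put
\[
\xi_l=\frac{x_l}{M\rho^{r_l}},\qquad\xi_{n+1}=\frac uM,\qquad\|z\|_{M,\rho}=\max_{j\le l\le n}|\xi_l|.
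\]
If time is measured in units of $\rho$, the equations for $z$ take the form in Lemma \ref{L2}, with
\[
w(s)=\frac{\omega(M\rho^{r_j}s)}{M\rho^{\,n-i}}.
\]
Call $(M,\rho)$ \emph{active} if $w(c)\ge A$. By monotonicity, $w(s)\ge A$ then holds for all $s\ge c$. With $s_\rho=cM\rho^{r_j}$,
\[
w(c)=c^{a}M^{a-1}\,\frac{\omega(s_\rho)}{s_\rho^{\,a}}.
\]
If \eqref{bigO} fails, then for every $M$ there are active pairs with arbitrarily small $\rho$. If \eqref{smallo} fails, the same holds for some sufficiently small $M$, because $a<1$.

\textit{Step 2: One round.} Let $(M,\rho)$ be active, and let a solution be given on $[0,\sigma]$, $\sigma<T$, with $\|z(\sigma)\|_{M,\rho}>1$. Continue it with $\theta=0$ up to the first time $\sigma'<T$ at which the norm equals $1$. From $\sigma'$ on, use the strategy of Lemma \ref{L2}, which changes $\theta$ at most once. Let $\sigma''$ be the supremum of the times $t<T$ such that $|u|\le M$ almost everywhere on $[\sigma',t]$.

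If the norm does not reach $3$ on $[\sigma',\sigma'')$, then by Lemma \ref{L2} it is at least $c$ there. In that case $\sigma''<T$ and $z(\sigma'')\ne0$. We can therefore cut the solution at a time $\sigma^+\in(\sigma',T)$ with one of two outcomes:
\begin{itemize}
\item[(E)] $\|z(\sigma^+)\|_{M,\rho}=3$;
\item[(X)] $z(\sigma^+)\ne0$, and $|u|>M$ on a subset of $[\sigma',\sigma^+]$ of positive measure.
\end{itemize}

\textit{Step 3: Necessity in 1).} Start at $\sigma=0$, where $z\ne0$, with $M=1$ and an active pair for which the norm exceeds $1$. After outcome (E), play another round with the same pair. After outcome (X), increase $M$ by one, choose an active pair with $\rho$ so small that the current norm exceeds $1$, and play again.

The cutting times increase to some $\sigma^*\le T$. Put $\theta=0$ from $\sigma^*$ on. This defines an admissible $\theta$ and a solution on $[0,\sigma^*)$. By Definition \ref{D2}, $x$ has a limit at $\sigma^*$, whether $\sigma^*<T$ or $\sigma^*=T$. If (X) occurred only finitely often, one fixed norm of $z$ would take both values $1$ and $3$ arbitrarily close to $\sigma^*$, which is impossible. So (X) occurs infinitely often and $u$ is essentially unbounded, a contradiction.

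\textit{Step 4: Necessity in 2).} Repeat Step 3 with $M$ fixed at the small value found in Step 1. After each outcome (X), and before choosing the new $\rho$, insert the following move.

Continue the solution from $\sigma^+$ with $\theta=0$, and let $t^*=\sup\{t<T:z(t)\ne0\}>\sigma^+$. If $t^*<T$, then $u=\dot x_n=0$ almost everywhere after $t^*$, so $u(t^*)=0$ by continuity. If $t^*=T$, then $u\to0$ at $t^*$ by hypothesis. In both cases there is a time in $(\sigma^+,t^*)$ at which $z\ne0$ and $|u|\le M/2$. Cut the solution there.

As in Step 3, (X) occurs infinitely often. Hence both $|u|>M$ and $|u|\le M/2$ occur arbitrarily close to $\sigma^*$, and $u$ has no limit at $\sigma^*$. This contradicts the assumed properties of the input. \hfill$\blacksquare$

\subsubsection*{\textbf{Proof of Corollary \ref{C1}}}
Assumption \ref{A1} and \eqref{lip} hold, so by Remark \ref{R1} all parts of Theorem \ref{T1} apply. In particular, $x$ and $u$ tend to zero at $T$. For $u=0$, the only solution with $x(T)=0$ is zero, by Gr\"onwall's inequality. \hfill$\blacksquare$

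\subsubsection*{\textbf{Proof of Corollary \ref{C2}}}
As $s\to0^+$, $s^p=O(s^a)$ exactly when $p\ge a$, and $s^p=o(s^a)$ exactly when $p>a$. Apply Theorem \ref{T2}. \hfill$\blacksquare$

\section{Examples}\label{S5}
We apply the theorems to the two plants simulated in \cite{YS}. The discussion is analytical, and no numerical experiments are reported.

\subsection*{Example 1: Benchmark}
Consider
\[
\dot x_1=x_2+\theta(t,x)x_1,\qquad\dot x_2=x_3,\qquad\dot x_3=b(t)u,
\]
where $\theta$ is a bounded Carath\'eodory function and $b$ is as in Corollary \ref{C1}. All three parts of Theorem \ref{T1} apply. For $n=3$ the critical exponents are $a_{11}=\frac23$, $a_{21}=\frac13$, $a_{22}=\frac12$ and $a_{3j}=0$.

Now take $b=1$ and replace the first drift by $\theta(t)\omega(|x_1|)$ with $|\theta|\le1$. If $\omega(s)=s^{2/3}/\ln\ln(1/s)$ near zero, the input generated by $\Phi$ still tends to zero. If $\omega(s)=s^{2/3}$, it is bounded, and no causal controller guarantees a continuous vanishing input. If $\omega(s)=s^{2/3}\ln\ln(1/s)$ near zero, no causal controller guarantees regulation with a bounded input.

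\subsection*{Example 2: Wing-Rock Motion}
Add a bounded measurable disturbance $d$ to the wing-rock model:
\[
\dot x_1=x_2,\qquad\dot x_2=b(t)u+\theta_1(t)x_1+\theta_2(t)x_2+d(t).
\]
Let $\theta$ and $b$ be as in Corollary \ref{C1}, so that finitely many control reversals are allowed. By Theorem \ref{T1}, the roll angle is $O((T-t)^2)$, the roll rate is $O(T-t)$, and the input is bounded. If $d(t)\to0$ as $t\to T$, at whatever rate, then the input of the same controller tends to zero.

\section{Conclusions}\label{S6}
For triangular plants satisfying Assumptions \ref{A1} and \ref{A2}, prescribed-time regulation with a bounded input requires neither a model nor adaptation. On the perturbed chains \eqref{chain}, the exponents $(n-i)/(n-j+1)$ separate the cases of vanishing, bounded and unbounded input, and one smooth feedback achieves a bounded or vanishing input whenever any causal controller does.

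The result is structural. The constants are not optimized, transients may be large, and the feedback gains grow without bound as $t\to T$. Output feedback, measurement noise (see \cite{ASHG}) and operation after $T$ under persistent disturbances are not addressed.

\appendices
\section{Proof of Lemma \ref{L1}}\label{App1}
In this proof, ``bounded'' means bounded by a constant that depends only on $n,\Gamma,q,R$. For $\tau>0$ write
\begin{equation}\label{beta}
\xi_{i+1}=N(e_i)+\beta_i,\qquad|\beta_i|\le3/\kappa .
\end{equation}
For $i<n$ the bound holds because $\beta_i=e_{i+1}/\kappa$. For $i=n$ it holds by (\ref{hyp}a).

Since $\kappa(0)=0$ and $1/\kappa$ is integrable at zero, there is $\tau_0>0$, depending only on $\Gamma$ and $R$, with
\[
\kappa(\tau_0)(R+1)\le\frac12,\qquad4\Gamma(R+1)\int_0^{\tau_0}\frac{d\tau}{\kappa}<1.
\]
As long as $\tau\le\tau_0$ and $|\uxi_p|\le R+1$, (P2) gives $N(e_i)=0$ for $i\le p$. By \eqref{beta}, $|\xi_i'|\le4\Gamma(R+1)/\kappa$ for these $i$. So $|\uxi_p|$ cannot reach $R+1$ on $I\cap[0,\tau_0]$, and $|e_i|\le\frac12$ there for $i\le p$.

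For $\tau\ge\tau_0$, both $1/\kappa$ and $\kappa'$ are bounded. We show by induction on $i\le p$ that $\xi_i$, $1/(1-e_i^2)$ and $e_i'$ are bounded on $I\cap[\tau_0,\infty)$. Assume this for all smaller indices. Then $N(e_{i-1})$ and its derivative with respect to $\tau$ are bounded, and for $i=1$ they are zero. Hence $\xi_i=N(e_{i-1})+e_i/\kappa$ is bounded, and so are $F_i$, $G_i$ and $1/G_i$. Differentiating \eqref{e} gives
\begin{equation}\label{edot}
e_i'=\kappa G_iN(e_i)+\Delta_i,
\end{equation}
where
\[
\Delta_i=\frac{\kappa'}{\kappa}e_i+\kappa\Big(G_i\beta_i+F_i-\frac{d}{d\tau}N(e_{i-1})\Big).
\]
There is thus $B=B(n,\Gamma,q,R)$ with $|\Delta_i|\le B$ and $\kappa|G_i|\ge1/B$.

For $l\ge1$ let $\lambda_l=\sqrt{1-1/(l\pi)}\in(\frac12,1)$. By \eqref{N}, $(-1)^lN(\lambda_l)\to\infty$. Choose $l_0$ such that $(-1)^lN(\lambda_l)>B^2$ for $l\ge l_0$.

Consider a subinterval of $I\cap[\tau_0,\infty)$ on which $G_i$ has constant sign. Suppose that $|e_i|<\lambda_l$ at its left endpoint, with $l\ge l_0$. Choose $l^+\in\{l,l+1\}$ such that $N(\lambda_{l^+})$ and $G_i$ have opposite signs. Since $N$ is odd and continuous, \eqref{edot} gives
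\[
|e_i|'\le-|N(e_i)|/B+B<0
\]
at almost all times at which $|e_i|$ is close to $\lambda_{l^+}$. So $|e_i|$ cannot reach $\lambda_{l^+}$ from below on the closure of the subinterval in $I$.

Initially $|e_i(\tau_0)|\le\frac12<\lambda_{l_0}$, and there are at most $q+1$ such subintervals. Therefore $|e_i|<\lambda_{l_0+q+1}$ throughout. It follows that $1/(1-e_i^2)$ and $N(e_i)$ are bounded, and $e_i'$ is bounded by \eqref{edot}. This completes the induction. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L2}}\label{App2}
Let $\nu=n-j+1$ and $P(\tau)=\sum_{l=0}^{\nu-1}\xi_{j+l}(0)\tau^l/l!$. All norms on the polynomials of degree less than $\nu$ are equivalent. Applying this to $s\mapsto P(hs)$ gives a constant $c_\nu>0$ such that, for $0<h\le1$,
\[
\max_{[0,h]}|P|\ge c_\nu\max_{0\le l<\nu}|\xi_{j+l}(0)|h^l\ge c_\nu h^{\nu-1}.
\]
Set $h=\min\{\frac14,\frac12c_\nu\}$, $c=\frac12h^\nu$ and $A=3+12/c$.

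While $\theta=0$ and $\tau\le h$, we have $|\xi'|\le\max\{|\xi|,1\}$. Hence $|\xi|\le2$, and then $|\xi|\ge1-2h\ge\frac12$. Taylor's formula gives $|\xi_j-P|\le h^\nu$. If this phase covers $[0,h]$, then
\[
\max_{[0,h]}|\xi_j|\ge c_\nu h^{\nu-1}-h^\nu\ge2c.
\]
So the first phase cannot last beyond $h$, and $|\xi|\ge c$ during it.

In the second phase, $\theta\xi_i(\tau_1)\ge0$. As long as $|\xi|\le3$ and $|\xi_j|\ge c$,
\[
(\theta\xi_i)'\ge A-3=12/c.
\]
If $i=j$, this shows that $|\xi_j|$ increases and so stays at least $2c$. If $i>j$, then $|\xi_j'|\le3$, so $|\xi_j|>c$ for $\tau\le\tau_1+c/4$. In both cases $|\xi|$ reaches $3$ no later than $\tau_1+c/4$, provided that the solution is defined that long, and $|\xi|\ge|\xi_j|\ge c$ until then. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.
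\bibitem{CUB} Y. Chitour, R. Ushirobira, and H. Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' \emph{SIAM J. Control Optim.}, vol.~58, no.~2, pp.~1022--1048, 2020.
\bibitem{HNL} C. Hua, P. Ning, and K. Li, ``Adaptive prescribed-time control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~11, 2022.
\bibitem{Bingol} \"O. Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.
\bibitem{YS} H. Ye and Y. Song, ``Robust adaptive prescribed-time control for parameter-varying nonlinear systems,'' arXiv:2210.12706, 2022.
\bibitem{KK} P. Krishnamurthy and F. Khorrami, ``Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics,'' arXiv:2108.03736, 2021.
\bibitem{Nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol.~3, pp.~243--246, 1983.
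\bibitem{HLLN} C.-C. Hua, H. Li, K. Li, and P. Ning, ``Adaptive prescribed-time stabilization of uncertain nonlinear systems with unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~6, pp.~3968--3974, 2024.
\bibitem{Nonpar} ``Prescribed-time control under unknown control gain and mismatched nonparametric uncertainties,'' journal article. [Online]. Record: \url{https://scholars.ln.edu.hk/en/publications/prescribed-time-control-under-unknown-control-gain-and-mismatched/}
\bibitem{ZSNZ} S. Zheng, P. Shi, S. Nahavandi, and X. Zong, ``Finite time stabilization for nonlinear systems with unknown control directions and unstructured uncertainties,'' arXiv:2001.11200 (the version with this title).
\bibitem{IRS} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.
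\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4, pp.~1217--1226, 2014.
\bibitem{ZY} J.-X. Zhang and G.-H. Yang, ``Low-complexity tracking control of strict-feedback systems with unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~12, 2019.
\bibitem{BIR} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol.~33, pp.~151--194, 2021.
\bibitem{YZC} J.-Z. Yang, J.-X. Zhang, and T. Chai, ``Prescribed performance control of nonlinear systems with unknown sign-switching virtual control coefficients,'' \emph{IEEE/CAA J. Autom. Sinica}, vol.~12, no.~7, pp.~1381--1390, 2025.
\bibitem{ASHG} R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms,'' \emph{Automatica}, vol.~158, art.~111284, 2023.
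\bibitem{ACVC} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{Levant} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol.~41, pp.~823--830, 2005.
\bibitem{DL} S. Ding and S. Li, ``Second-order sliding mode controller design subject to mismatched term,'' \emph{Automatica}, vol.~77, pp.~388--392, 2017.
\bibitem{LZD} L. Liu, W. X. Zheng, and S. Ding, ``High-order sliding mode controller design subject to lower-triangular nonlinearity and its application to robotic system,'' \emph{J. Franklin Inst.}, vol.~357, 2020.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol.~225, pp.~993--1023, 2017.
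\end{thebibliography}

\end{document}
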